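# Hebbian couplings asymptotically maximize positional information among bounded symmetric networks shared by many maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent couplings matched to a spatial map increase the Fisher information that a driven neural population carries about position. When several maps share the same synapses, each acts as disorder for the others, and Kühn and Monasson found that the information then peaks at an intermediate synaptic strength. We ask how much any other choice of couplings could add. We consider $N$ binary neurons in equilibrium, with symmetric couplings, fixed mean activity and $L=\alpha N$ independent random maps, for $\alpha\to\infty$ with $\alpha\le N$. The input profile must satisfy an explicit condition, met by all cosine inputs and by every nonconstant smooth profile at small enough amplitude. Among coupling matrices of bounded operator norm, which may depend on the maps in any way, we prove that the best gain per neuron over uncoupled neurons is on average $(c_*+o(1))/\alpha$, with $c_*$ explicit. A Hebbian rule attains this value, and every optimal rule in the class approaches it in relative Frobenius norm. Without any bound on the couplings, the average gain is $O(\sqrt{\ln N/\alpha})$.

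## I. INTRODUCTION

The hippocampus represents many environments with one population of place cells, whose fields are rearranged from one environment to the next. The standard model adds up one distance-dependent coupling per map [1]. The capacity and phase diagram of this Hebbian prescription have been obtained with the replica method [2,3]. Seen from a single map, all the other maps form a disordered background.

Kühn and Monasson [4] computed how a Gaussian background affects the Fisher information about position in a network driven by external input. Local couplings act at first order, while the background does not. If both are scaled together, the information first rises and then falls, and they suggested that development might tune the synapses to the maximum. That optimization involves one parameter, whereas the network has about $N^2/2$. One might expect to gain much by using them all, since optimized couplings far outperform Hebbian ones in storing patterns [5] and continuous maps [6].

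Information-maximizing couplings in driven pairwise networks have been studied, largely numerically, for sensory populations [7] and place cells [8]. Expansions of the information in weak correlations are also available [9]. We know of no earlier bound on the gain from optimized couplings when many maps compete for them. An expansion cannot provide one, because a competing network may have strong synapses, store some maps as true attractors, or be glassy.

Here we prove such a bound, under the condition on the input given in eq. (6). At high load, the maximum described in [4], taken with the right kernel, is the global optimum to leading order among symmetric networks of bounded operator norm. With unbounded symmetric couplings, the gain per neuron still vanishes for $N\ln N\ll L\le N^2$.

The proofs make no assumption about replica symmetry. They draw on cavity fields [10], information-theoretic generalization bounds [11], Marton's coupling [12], Plefka's expansion [13], the separate treatment of large eigenvalues in rigorous mean-field theory [14], and Bárány's volume argument for 0/1 polytopes [15].

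Section II defines the model, states the results and derives the upper bound from three estimates on the free energy. Section III shows that the bound is attained and gives applications. Section IV discusses its limits. The appendices prove the three estimates and treat unbounded couplings.

## II. MODEL AND METHODS

### A. Neural activities in many maps

Positions lie on a circle of unit length, and $\int$ denotes integration over it. In map $\ell=1,\dots,L$, neuron $i$ has its place field at $r_i^\ell$. These centers are independent and uniform. At position $\xi$ the neuron receives the input $U(x_i)$, where $x_i=\xi-r_i^\ell$ and $U$ is smooth, periodic and nonconstant. The activities $n\in\{0,1\}^N$ follow

$$P(n|\xi,\ell)\propto e^{H(n)+\sum_i n_i[U(x_i)+\lambda]},\qquad H(n)=\beta\cdot(n-f)+\tfrac12(n-f)^{\rm T}W(n-f). \tag{1}$$

A *network* is a symmetric matrix $W$ with zero diagonal together with thresholds $\beta\in\mathbb R^N$. The activity level $f\in(0,1)$ is fixed. We choose $\lambda$ so that the uncoupled tuning curve $p=1/(1+e^{-U-\lambda})$ has $\int p=f$, and we set $v=p(1-p)$.

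Functions of $x$ are also read as vectors, so that $p_i=p(x_i)$. Brackets $\langle\cdot\rangle$ denote the thermal average, and $m_i=\langle n_i\rangle$. An overline averages over uniform $\ell$ and $\xi$, while $\mathbb E$ averages over everything, including the maps. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

In [4] the centers are evenly spaced and $\sum_i n_i$ is fixed exactly. We use random centers and fix the activity on average. Theorem 2 also covers the exact constraint.

### B. Fisher information and recurrent gain

The Fisher information about $\xi$ is the variance of $\sum_iU'(x_i)n_i$. Adding $\sum_iU''(x_i)m_i$ to it gives the second $\xi$-derivative of the log-partition function, which integrates to zero around the circle. The mean information per neuron is therefore

$$\mathcal I=-\frac1N\overline{\sum_iU''(x_i)m_i}. \tag{2}$$

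For $H=0$ it equals $\mathcal I_0=-\int U''p$. With $\bar n=N^{-1}\overline{\sum_i m_i}$, we define the gain

$$\Delta=\mathcal I-\mathcal I_0-\mu(\bar n-f),\qquad \mu=-\frac{\int U''v}{\int v}. \tag{3}$$

At the prescribed activity $\bar n=f$ this is simply $\mathcal I-\mathcal I_0$. The Lagrange term lets us drop that constraint in upper bounds. The function $\chi=-(U''+\mu)v$ has $\int\chi=0$, and

$$N\Delta=\overline{\sum_i\chi_i(m_i-p_i)/v_i}. \tag{4}$$

In particular, $\Delta$ is bounded uniformly over all networks. Now put

$$\gamma(y,p)=\frac{e^y-1}{1+p(e^y-1)},\qquad [y]=\min(1,|y|). \tag{5}$$

Uncoupled neurons with all $\beta_i=y$ have $\Delta=\int\chi\,\gamma(y,p)$. We assume throughout that such a shift is strictly harmful: for some $c>0$,

$$\int\chi\,\gamma(y,p)\le-c[y]^2\quad\text{for all real }y. \tag{6}$$

If the integral were positive for some $y$, thresholds alone would give a $\Delta$ that does not decay with the load. Section III C verifies eq. (6) for several inputs.

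### C. Bounds on the gain

Define a kernel and two constants,

$$k(r)=\frac12\int\chi(x)\big(p(x+r)+p(x-r)\big)dx,\qquad \kappa=k(0)\int(p-f)^2,\qquad c_*=\frac{\int k^2}{4\kappa}. \tag{7}$$

Equation (13) below shows that $k(0)>0$. The Hebbian matrix is

$$W^*_{ij}=\frac1{2\kappa L}\sum_{\ell=1}^Lk(r_i^\ell-r_j^\ell)\quad(i\ne j),\qquad W^*_{ii}=0. \tag{8}$$

Integrating over $\xi$ and using $\int k=0$, we find for every network

$$\overline{\chi^{\rm T}W(p-f)}=2\kappa\operatorname{tr}(WW^*),\qquad \kappa\,\mathbb E\|W^*\|_F^2=c_*\frac{N-1}{\alpha}. \tag{9}$$

Below, $o(1)$ refers to $\alpha=L/N\to\infty$, uniformly in $N\ge\alpha$.

**Theorem 1.** *Assume eq. (6) and fix $B>0$.*

*(a) The best gain over networks with $\|W\|\le B$ satisfies*

$$\mathbb E\sup_{\|W\|\le B,\ \beta}\Delta=\frac{c_*+o(1)}{\alpha}.$$

*The same holds if the supremum is restricted to $\bar n=f$.*

*(b) Fix $\rho\in\mathbb R$. The network $W=\rho W^*$, with the common threshold that makes $\bar n=f$, has*

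$$\mathbb E\Delta=\big(2\rho-\rho^2+o(1)\big)\frac{c_*}{\alpha}.$$

*(c) If networks with $\|W\|\le B$, chosen as measurable functions of the maps, have $\mathbb E\Delta\ge(c_*-o(1))/\alpha$, then*

$$\mathbb E\|W-W^*\|_F^2=o(1)\,\mathbb E\|W^*\|_F^2 .$$

The bound $B$ may be arbitrarily large. The class therefore accommodates local couplings and uniform inhibition of order $1/N$, and Gaussian couplings of order $N^{-1/2}$, with any fixed prefactors.

**Theorem 2.** *Assume eq. (6). For $N\ge2$ and $1\le\alpha\le N$,*

$$\mathbb E\sup_{W,\beta}\Delta\le C\sqrt{\ln N/\alpha},$$

*where the supremum is over all networks and $C$ depends only on $U$ and $f$. The bound also holds if eq. (1) is conditioned on $\sum_in_i=fN$.*

Theorem 2 is proved in appendix D. From now on, positive constants $c,C$ and those implied by $\lesssim$ depend only on $U$, $f$ and, where present, $B$ and $\rho$.

### D. Map-averaged free energy

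We express the gain as the derivative of a free energy. Let $p_t=p+t\chi$ for $|t|\le t_0$, with $t_0$ so small that $p_t$ stays nonconstant and away from $0$ and $1$. Set

$$G_t(x)=\ln\sum_ne^{H(n)}\prod_ip_t(x_i)^{n_i}\big(1-p_t(x_i)\big)^{1-n_i}. \tag{10}$$

When working at a given $t$, we let $p$, $v$, $m$ and the thermal average refer to the corresponding Boltzmann measure. The function $\chi$ stays fixed.

The recurrent field is $y=\beta+W(n-f)$, and $y_i$ does not depend on $n_i$. We have

$$\langle n_i\,|\,n_j,\ j\neq i\rangle=p_i+v_i\gamma(y_i,p_i),\qquad \partial_tG_t=\sum_i\chi_i\langle\gamma(y_i,p_i)\rangle. \tag{11}$$

Hence $N\Delta=\overline{\partial_tG_t}$ at $t=0$.

The magnitude of $\gamma(y,p)$ is comparable to $[y]$. Its first two $y$-derivatives are bounded, and $\gamma'(0,p)=1$, so

$$\gamma(z+b,p)=\gamma(z,p)+b+O\big(|b|[z]+b^2\big). \tag{12}$$

With $u=\gamma(y,f)$ one has $\gamma(y,p)=u/(1+(p-f)u)$. Since $\int\chi=0$,

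$$\int\chi\,\gamma(y,p_t)=-u^2\int\frac{\chi\,(p_t-f)}{1+(p_t-f)u}\le-c[y]^2. \tag{13}$$

At $t=0$ the inequality is eq. (6). It persists for $|t|\le t_0$ after reducing $t_0$, because $u$ is bounded and the denominator is bounded below.

Appendix A 1 constructs a set $\mathcal R$ of regular realizations of the maps, of probability at least $1-Ce^{-N/2}$. On this set $\|W^*\|\lesssim\alpha^{-1/2}$, and all matrices $M$ satisfy

$$\overline{|M\zeta|^2}\lesssim\|M\|_F^2,\qquad \Big|\overline{\zeta^{\rm T}M\zeta'}-\operatorname{tr}M\int\zeta\zeta'\Big|\lesssim\|M\|_F\sqrt{N/\alpha}. \tag{14}$$

Here $\zeta$ and $\zeta'$ are any of $p_t-f$, $\chi$ and the centered $t=0$ variance $v-\int v$.

A *rule* assigns a network measurably to the maps, with $\|W\|\le B$, $|\beta_i|\le N^2$, and $H=0$ outside $\mathcal R$. The last two requirements change $\mathbb E\Delta$ by an exponentially small amount. Indeed, $\Delta$ is bounded, and neurons with $|\beta_i|\ge N^2$ are frozen except with probability $Ne^{-N^2/2}$ for large $N$. For a rule, define

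$$F(t)=\mathbb EG_t,\qquad D(t)=\mathbb E\sum_i[y_i]^2,\qquad A=\mathbb E\|W\|_F^2+N/\alpha.$$

The first estimate says that a network can gain only to the extent that it is informed about its inputs.

**Lemma 1.** *Let $H$ be any fixed function of $n$. Let $Q$ be a probability density for $x$, with $K(Q)=\int Q\ln Q$. For $-t_0\le t_1<t_2\le t_0$,*

$$\int Q\,(G_{t_2}-G_{t_1})\le CK(Q).$$

*If $H$ is a network with $\|W\|\le B$, the bound improves to $CK(Q)-c(t_2-t_1)\|W\|_F^2$.*

The second says that large recurrent fields are costly, and it controls the curvature of $F$.

**Lemma 2.** *Every rule satisfies $F'\le-cD+CA$ and $F''\ge-C(D+A)$ for $|t|\le t_0$.*

For the third, we separate strong and weak modes. Let $d(\eta)$ count the eigenvalues of $W$ of modulus above $\eta$. The sum of $\eta^2d(\eta)$ over all powers of two is at most $\frac43\|W\|_F^2$. We can therefore choose a power of two with

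$$\alpha^{-1/4}\le\eta\le\alpha^{-1/8},\qquad \eta^2d(\eta)\lesssim\|W\|_F^2/\ln\alpha. \tag{15}$$

Let $\Lambda$ be the part of $W$ carried by these $d=d(\eta)$ eigenvalues. Let $W_1$ and $W_0$ be the off-diagonal parts of $\Lambda$ and $W-\Lambda$. Then $W=W_1+W_0$ and $\|W_0\|\le2\eta$.

For $s\in[0,1]$, write $F(t,s)$ and $D(t,s)$ for the rule $(W_1+sW_0,\beta)$. Its operator norm is at most $B+2$ and its Frobenius norm is at most $\|W\|_F$, so Lemma 2 applies to it with the same $A$. With $q_t=\int(p_t-f)^2$, put

$$\Psi(t,s)=\frac s2\,\mathbb E\,(p_t-f)^{\rm T}W_0(p_t-f)+\frac{s^2}4\big(f^2(1-f)^2-q_t^2\big)\,\mathbb E\|W_0\|_F^2. \tag{16}$$

This is the usual second-order expansion in the weak modes. It remains valid in the presence of the strong ones.

**Lemma 3.** *Uniformly in $t$, $s$ and the rule, $|\partial_s(F-\Psi)|\le o(1)\big(D(t,s)+A\big)$.*

By eq. (14), the first two $t$-derivatives of $\Psi$ are $O(A)$. By eq. (9) and $\partial_tq_t|_{t=0}=2k(0)$,

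$$\partial_t\Psi(0,1)=\kappa\,\mathbb E\|W^*\|_F^2-\kappa\,\mathbb E\|W_0-W^*\|_F^2. \tag{17}$$

### E. Map-averaged Fisher information

We now prove part (c) and the upper bound in part (a) of Theorem 1. Since $\Delta$ is continuous in $(W,\beta)$, near-maximizers can be selected measurably from a countable dense set. Since $H=0$ has $\Delta=0$, it suffices to consider rules with $F'(0)=N\mathbb E\Delta\ge0$.

Eliminating $D$ from Lemma 2 gives $F''\ge C_1F'-C_2A$. Grönwall's inequality then gives $F'(t)\ge F'(0)-CtA$ for $t\ge0$. For a small fixed $\tau>0$, therefore,

$$\tau N\mathbb E\Delta\le F(\tau,1)-F(0,1)+C\tau^2A. \tag{18}$$

We evaluate this difference along the broken line

$$(t,s):\quad(0,1)\to(\tau^2,0)\to(\tau-\tau^2,0)\to(\tau,1),$$

which switches the weak modes off and back on.

On the two slanted segments, Lemmas 2 and 3 give, for large $\alpha$,

$$\frac{d}{dt}(F-\Psi)\le-cD+CA+o(1)\tau^{-2}(D+A)\le 2CA.$$

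These segments contribute at most $C\tau^2A$. No bound on $D$ is needed, so the line may cross phase transitions.

On the middle segment $\Psi=0$, and only $(W_1,\beta)$ remains. Write $\Lambda$ as a product of an $N\times d$ and a $d\times N$ matrix of bounded norm. Round both factors, and $\beta$, to precision $\delta=\alpha^{-2}$ as in appendix A 3. Taking the symmetric off-diagonal part of the product gives a rounded network whose $G_t$ differs by $O(\delta N)=o(A)$.

By eq. (A3), the law $Q$ of $x$ conditional on the rounded network has

$$\mathbb EK(Q)\lesssim(\mathbb Ed\,\ln\alpha+\ln N)/\alpha=o(A),$$

since $d\le\alpha^{1/2}\|W\|_F^2$. Lemma 1 bounds the contribution of this segment by

$$-c\tau\,\mathbb E\|W_1\|_F^2+C\tau^2A+o(A).$$

We add the three contributions and use eqs. (17) and (18):

$$N\mathbb E\Delta\le\kappa\mathbb E\|W^*\|_F^2-\kappa\mathbb E\|W_0-W^*\|_F^2-c\,\mathbb E\|W_1\|_F^2+\big(C\tau+o(1)/\tau\big)A.$$

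The two negative terms sum to at most $-c\,\mathbb E\|W-W^*\|_F^2$. Moreover, $A\lesssim\mathbb E\|W-W^*\|_F^2+N/\alpha$. Letting $\tau$ tend to zero slowly enough, we obtain

$$N\mathbb E\Delta\le\big(c_*+o(1)\big)\frac N\alpha-c\,\mathbb E\|W-W^*\|_F^2. \tag{19}$$

This proves both claims.

## III. ATTAINMENT OF THE BOUND AND APPLICATIONS

### A. Scaling the Hebbian synapses

We prove part (b), whose case $\rho=1$ supplies the lower bound in part (a). It suffices to work on $\mathcal R$, where $a=\rho W^*(n-f)$ satisfies $|a|^2\lesssim N/\alpha$ for every $n$.

The mean activity increases strictly from $0$ to $1$ with the common threshold $\beta_0$. At $t=0$ and $\bar n=f$, eqs. (11) and (12) give

$$0=N\int v\,\gamma(\beta_0,p)+\overline{v^{\rm T}W(p-f)}+\overline{v^{\rm T}W(m-p)}+O\big(N[\beta_0]/\sqrt\alpha+N/\alpha\big).$$

The first term has modulus at least $cN[\beta_0]$. The second is $O(N/\alpha)$, by eq. (14) and $\overline{p_i}=f$. The third is absorbed by the remainder, because $|m-p|^2\lesssim N[\beta_0]^2+N/\alpha$. Hence $|\beta_0|\lesssim1/\alpha$, and both $A$ and $D(t,s)$ are $O(N/\alpha)$.

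For large $\alpha$ there are no strong modes, so $W_0=W$. Integrating Lemma 3 over $s$ gives

$$F(t,1)=F(t,0)+\Psi(t,1)+o(N/\alpha).$$

By the identity in eq. (13), $\partial_tF(t,0)=O(N/\alpha^2)$. By Lemma 2, $F'(0)$ lies between the backward and forward difference quotients of step $\tau$, up to $C\tau N/\alpha$. Since $\tau$ is arbitrary,

$$N\mathbb E\Delta=\partial_t\Psi(0,1)+o(N/\alpha).$$

Equations (9) and (17) complete the proof of Theorem 1.

The factor $\rho$ plays the role of the common synaptic scale in [4]. The linear term $2\rho$ is the benefit of the local couplings, and the quadratic term is the cost of cross-talk. At the optimum, cross-talk removes half of the benefit. Summed over all neurons and maps, the optimal gain is $(c_*+o(1))N^2$. Each pair of neurons thus supplies $2c_*$ units of Fisher information, which the maps have to share.

### B. Couplings unrelated to the maps

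If the network is independent of the maps, $x$ is uniform given the network. Equations (B1) and (B2) then give, for all $N$ and $L$,

$$\mathbb E\Delta\le0\quad\text{for every fixed network},\qquad \mathbb E\Delta\le-c\,\|W\|_F^2/N\quad\text{if }\|W\|\le B.$$

Gaussian couplings of variance $g^2/2N$ have, with high probability, norm $O(g)$ and squared Frobenius norm of order $g^2N$. For bounded $g$ and large $N$, they therefore cost at least $cg^2$ per neuron. Kühn and Monasson showed that the loss vanishes at first order in $g$. In the absence of local couplings, and under eq. (6), this cannot be extended to second order.

### C. Examples of inputs

*Weak inputs.* Let $U=\epsilon U_1$ with $U_1$ fixed. The second integral in eq. (13), at $t=0$, equals

$$\epsilon^2f^2(1-f)^2\int U_1'^2+O(\epsilon^3)$$

uniformly in $u$. Hence eq. (6) holds for small $\epsilon$. To leading order, $k$ is proportional to minus the second derivative of the autocorrelation of $U$. In terms of the Fourier coefficients $\hat U_j$ of $U_1$,

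$$\lim_{\epsilon\to0}c_*=\pi^2\,\frac{\sum_{j\ne0}j^4|\hat U_j|^4}{\sum_{j\ne0}j^2|\hat U_j|^2\ \sum_{j\ne0}|\hat U_j|^2}.$$

This limit, taken after $\alpha\to\infty$, does not depend on $f$. It equals $\pi^2/2$ for a cosine.

*Inputs with a single crossing.* Suppose that $\chi\,(p-p^\circ)$ is nonnegative and not identically zero, for some constant $p^\circ\in(0,1)$. Then eq. (6) follows from

$$\int\chi\,\gamma(y,p)=-\int\chi\,(p-p^\circ)\,\gamma(y,p)\,\gamma(y,p^\circ).$$

This covers cosines of any amplitude.

It also covers the periodized Gaussian $U_{\rm inp}\sum_je^{-(x+j)^2/w_{\rm inp}^2}$ with $U_{\rm inp}>0$, provided $w_{\rm inp}\le0.4$ and $p\le1/2$. First, $\mu\int v=\int U'^2v(1-2p)\ge0$. On $[w_{\rm inp}/\sqrt2,1/2]$, every term of the sum is convex. On $[0,w_{\rm inp}/\sqrt2]$ we have $U'''\ge0$: this holds for the central term, and the remaining sum is even with positive fourth derivative. Thus on $[0,1/2]$ the input decreases and $\chi$ changes sign once, from positive to negative. The weak-input parameters of [4] ($U_{\rm inp}=0.2$, $w_{\rm inp}=0.07$, $f=0.15$) are included.

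## IV. DISCUSSION AND OUTLOOK

Within the class of Theorem 1, tuning every synapse separately gains nothing at leading order over choosing one kernel and one overall scale. This contrasts with the storage problems of [5,6]. Lemma 1 gives the reason. A strong mode costs information in proportion to its squared eigenvalue, while its $N$ parameters are spread over too many maps to repay that cost. The optimal network has norm $O(\alpha^{-1/2})$, and its role is to amplify an input that is present.

Several questions remain open. We have not determined the optimal gain for unbounded couplings, where a gap separates $c_*/\alpha$ from the bound of Theorem 2. The exact constraint on total activity is covered only by that weaker bound. Our error terms decay slowly because of eq. (15), so the results give no accurate prediction at moderate load. Finally, eq. (2) relies on the Boltzmann form, and we make no claim about asymmetric couplings.

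## Appendix A: Elementary estimates

We use Pinsker's inequality, Hoeffding's lemma, the chain rule for relative entropy, and the entropy inequality $\int Q\varphi\le K(Q)+\ln\int e^\varphi$ [16].

### 1. Regular maps

Consider $L$ independent, centered, isotropic sub-Gaussian vectors in $\mathbb R^N$, with $L\ge N$. With probability at least $1-2e^{-N}$, their sample second-moment matrix is within $C\sqrt{N/L}$ of the identity in operator norm. The constant depends only on the sub-Gaussian norm ([17], Theorem 4.6.1).

At fixed $\xi$, apply this to the normalized sums and differences of the three $t=0$ functions $p-f$, $\chi$ and $v-\int v$. By Markov's inequality, the exceptional $\xi$ have measure at most $e^{-N/2}$, except on a set of maps of probability $Ce^{-N/2}$. Let $\mathcal R$ be the complement of that set.

The matrices involved always have norm $O(N)$. Polarization and averaging over $\xi$ therefore give, on $\mathcal R$,

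$$\Big\|\overline{\zeta\zeta'^{\rm T}}-\Big(\int\zeta\zeta'\Big)\mathbb 1\Big\|\lesssim\alpha^{-1/2}.$$

This implies eq. (14). Taking $\zeta=\chi$ and $\zeta'=p-f$ and symmetrizing gives the bound on $\|W^*\|$.

### 2. Thermal fluctuations

Reveal the neurons in order. By eq. (11), $n_i-p_i$ is a bounded martingale difference plus the drift $v_i\langle\gamma(y_i,p_i)\,|\,n_1,\dots,n_{i-1}\rangle$. The sum of the squared drifts has mean at most $C\langle|[y]|^2\rangle$, where $[y]$ is taken componentwise.

Together with eq. (14), this gives

$$\mathbb E|M(n-f)|^2\lesssim\mathbb E\|M\|_F^2+\big(\sup\|M\|\big)^2D \tag{A1}$$

for any $M$ that depends only on the maps and vanishes outside $\mathcal R$.

The relative entropy between Bernoulli laws of means $p'$ and $p$ is at most $(p'-p)^2/v$. Equation (11) and the chain rule thus give

$$|m-p|^2+{\rm KL}\Big(P\,\Big\|\bigotimes_i{\rm Bern}(p_i)\Big)\lesssim\langle|[y]|^2\rangle. \tag{A2}$$

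### 3. Information in a rounded network

Let $\Theta$ be a discrete function of the maps, with Shannon entropy $S(\Theta)$. The vector $x$ is uniform, $\Theta$ is independent of $(\ell,\xi)$, and the maps are independent. The conditional law $Q$ of $x$ given $\Theta$ therefore satisfies

$$\mathbb EK(Q)=I(x;\Theta)\le\frac1L\sum_\ell I(r^\ell;\Theta)\le\frac{S(\Theta)}L. \tag{A3}$$

A ball of radius $B$ in a $j$-dimensional normed space has a $\delta$-net of at most $(1+2B/\delta)^j$ points. We take $\delta=\alpha^{-2}$. Rounding a bounded $N\times d$ matrix in operator norm then costs entropy $O(Nd\ln\alpha)$. Specifying $d$ and rounding the entries of $\beta$ costs $O(N\ln N)$.

### 4. Sequential coupling

Let $(\omega_1,\dots,\omega_N)$ have relative entropy $K$ with respect to a product law $\nu^{\otimes N}$. Following Marton [12], couple each $\omega_i$, given the past, maximally to a fresh variable $\omega_i'\sim\nu$. The $\omega'_i$ are independent. By Pinsker's inequality, the conditional mismatch probabilities $\epsilon_i$ satisfy $\sum_i\mathbb E\epsilon_i^2\le K/2$.

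For bounded $\zeta$, the difference $\zeta(\omega_i)-\zeta(\omega_i')$ has conditional mean and conditional second moment $O(\epsilon_i)$. Let $V$ be symmetric with rows $V_i$, so that $\sum_i|V_i|^4\le\|V\|^2\|V\|_F^2$. Separating the drift from the martingale part gives

$$\mathbb E|V\zeta(\omega)-V\zeta(\omega')|^2\lesssim\|V\|^2K+\sum_i|V_i|^2\mathbb E\epsilon_i\lesssim\|V\|^2K+\|V\|_F\big(\|V\|^2K\big)^{1/2}. \tag{A4}$$

If $\zeta$ is centered under $\nu$, then $a'=V\zeta(\omega')$ has $\mathbb Ea_i'^4\lesssim|V_i|^4$. The Cauchy–Schwarz and Hölder inequalities give

$$\mathbb E\sum_ia_i'^4\lesssim\|V\|^2\|V\|_F^2,\qquad \mathbb E\sum_ia_i'^2\,1_{\omega_i\ne\omega_i'}\lesssim\sum_i|V_i|^2\sqrt{\mathbb E\epsilon_i}\lesssim\|V\|_F^{3/2}\big(\|V\|^2K\big)^{1/4}. \tag{A5}$$

## Appendix B: Cavity fields and proof of Lemma 1

### 1. Smooth input distributions

Define the cavity field $h_i$ by

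$$\frac{m_i}{1-m_i}=e^{h_i}\frac{p_i}{1-p_i}.$$

It does not depend on $x_i$. Moreover, $\partial G_t/\partial p_i=\gamma(h_i,p_i)$ and $m_i-p_i=v_i\gamma(h_i,p_i)$.

Let $Q$ be smooth and positive, and put

$$J=\int|\nabla Q|^2/Q,\qquad X=\int Q\sum_i[h_i]^2 .$$

Let $Q_i$ be the conditional density of $x_i$ given the other coordinates, and let $J_i=\int Q_i'^2/Q_i$. Then $\sum_i\mathbb E_QJ_i=J$ and $\sup|Q_i-1|\le\int|Q_i'|\le\sqrt{J_i}$. Integrating over $x_i$ first and using eq. (13), we obtain

$$\int Q\,\partial_tG_t\le-cX+C\sqrt{XJ},\qquad \Big|\int\nabla Q\cdot\nabla G_t\Big|\le C\sqrt{XJ}. \tag{B1}$$

The second bound uses $|\partial_{x_i}G_t|\lesssim[h_i]$. Both hold for arbitrary $H$.

### 2. Couplings force the cavity fields to fluctuate

For a network with $\|W\|\le B$, we claim that

$$\|W\|_F^2\lesssim X+J+K(Q). \tag{B2}$$

Let $y_i^0$ and $y_i^1$ be the thermal means of $y_i$ given $n_i=0$ and $n_i=1$. Neither depends on $x_i$. We have

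$$e^{h_i}=\langle e^{y_i}|n_i=0\rangle,\qquad e^{-h_i}=\langle e^{-y_i}|n_i=1\rangle,$$

so Jensen's inequality gives $y_i^0\le h_i\le y_i^1$. Set $\Gamma_i=y_i^1-y_i^0$ and $\hat y=\beta+W(p-f)$. Then

$$\big(W(m-p)\big)_i=\langle y_i\rangle-\hat y_i=y_i^0-\hat y_i+\Gamma_im_i .$$

In the last expression, only $m_i$ depends on $x_i$. If $|h_i|\le1$ and $J_i\le1/4$, then $Q_i\ge1/2$, and the conditional variance of $m_i$ is bounded below. Consequently,

$$\mathbb E_Q[\Gamma_i]^2\lesssim\mathbb E_Q\Big(\big(W(m-p)\big)_i^2+[h_i]^2+J_i\Big).$$

Both $h_i$ and $\langle y_i\rangle$ lie between $y_i^0$ and $y_i^1$, which gives

$$[\hat y_i]\le[h_i]+[\Gamma_i]+\big|\big(W(m-p)\big)_i\big| .$$

Since $|W(m-p)|^2\lesssim\sum_i[h_i]^2$, it follows that $\mathbb E_Q|[\hat y]|^2\lesssim X+J$.

For a lower bound, take two independent uniform vectors $x'$ and $x''$. The difference $\hat y_i(x')-\hat y_i(x'')$ has second moment $2q_t|W_i|^2$ and fourth moment $O(|W_i|^4)$. The Paley–Zygmund inequality, the bound $|W_i|\le B$ and the subadditivity of $[\cdot]$ give $\mathbb E[\hat y_i(x')]^2\ge c|W_i|^2$.

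Couple $x\sim Q$ to $x'$ and apply eq. (A4) with $V=W$. This yields

$$\mathbb E_Q|[\hat y]|^2\ge c\|W\|_F^2-CK(Q),$$

and eq. (B2) follows.

### 3. General input distributions

Let $Q^t$ be the result of running the heat equation from $Q$ for the time $\min(t-t_1,t_2-t)$. Thus $Q^t=Q$ at both endpoints. Along the heat flow $K$ decreases at rate $J$, so

$$K(Q^t)\le K(Q),\qquad \int_{t_1}^{t_2}J(Q^t)\,dt\le2K(Q).$$

By eq. (B1),

$$\frac d{dt}\int Q^tG_t\le-cX(Q^t)+CJ(Q^t).$$

Integration proves the first claim of Lemma 1. Inserting eq. (B2) before integrating proves the second.

## Appendix C: Strong and weak modes

### 1. Discretizing the strong modes

Consider a threshold $\eta$, with $d$ and $\Lambda$ defined from it as in sec. II D. Let the columns of $O$ be the $d$ corresponding orthonormal eigenvectors. Put $Y=WO$ and $w=O^{\rm T}(n-f)$.

For $\epsilon\in(0,1]$, round $w$ towards zero to $\tilde w\in\epsilon\mathbb Z^d$. Round $Y$ and $\beta$ to $\tilde Y$ and $\tilde\beta$ at precision $\delta$, and set

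$$\Theta=(d,\tilde Y,\tilde\beta),\qquad z=\tilde\beta+\tilde Y\tilde w .$$

The columns of $Y$ are orthogonal, so

$$\beta+\Lambda(n-f)=z+Y(w-\tilde w)+e,\qquad |Y(w-\tilde w)|\le\epsilon\|W\|_F,\qquad |e|\le2\delta\sqrt N. \tag{C1}$$

Compare the law of $\tilde w$ with the lattice distribution proportional to $\exp(-\theta|\tilde w|^2)$, where $\theta\in(0,1]$. Nonnegativity of relative entropy gives

$$S(\tilde w)\le\theta\,\mathbb E|w|^2+d\ln\frac3{\epsilon\sqrt\theta}. \tag{C2}$$

This holds under any conditioning that fixes $d$.

### 2. Proof of Lemma 2

*First derivative.* Here we take $\epsilon=1$, and $\eta$ and $\theta$ are small constants. Since $d\le\|W\|_F^2/\eta^2$, eqs. (A1), (A3) and (C2) give

$$I(x;z)\le I(x;\Theta)+S(\tilde w|\Theta)\le C_{\eta,\theta}A+C\theta D .$$

For fixed $z_i$ and uniform $x_i$, the variable $\chi_i\gamma(z_i,p_i)$ has mean at most $-c[z_i]^2$ and modulus at most $C[z_i]$. By Hoeffding's lemma, there are constants $c_0,c_1>0$ with

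$$\int\exp\Big\{c_1\big(\chi_i\gamma(z_i,p_i)+c_0[z_i]^2\big)\Big\}dx_i\le1 .$$

The entropy inequality, applied conditionally on $z$, yields

$$\mathbb E\sum_i\chi_i\gamma(z_i,p_i)\le-c_0\,\mathbb E|[z]|^2+I(x;z)/c_1 .$$

The remaining field is

$$b=y-z=(W-\Lambda)(n-f)+Y(w-\tilde w)+e .$$

By eq. (A1), $\mathbb E|b|^2\lesssim A+\eta^2D$. Its correlation with $\chi$ satisfies

$$\mathbb E\,\chi\cdot b\le\mathbb E\Big(\chi^{\rm T}(W-\Lambda)(p-f)+|(W-\Lambda)\chi|\,|m-p|+|Y^{\rm T}\chi|\sqrt d\Big)+C\delta N\le C_\eta A+C\sqrt{AD}.$$

Here we used eqs. (14) and (A2), together with $|\operatorname{tr}(W-\Lambda)|=|\operatorname{tr}\Lambda|\le\|W\|_F^2/\eta$.

Insert eq. (12) into eq. (11). Absorb the term $|b|\,|[z]|$ using half of $c_0|[z]|^2$, and use $|[z]|^2\ge\frac12|[y]|^2-|b|^2$. We get

$$F'\le-\tfrac14c_0D+C(\theta+\eta^2)D+C\sqrt{AD}+C_{\eta,\theta}A .$$

Choosing $\eta$ and $\theta$ small proves the first inequality.

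*Second derivative.* Put $\psi_i=(n_i-p_i)/v_i$ and $\gamma_i=\gamma(y_i,p_i)$. The partition function in eq. (10) is affine in each $p_i$. Hence, by Jensen's inequality,

$$\partial_t^2G_t=\sum_{i\ne j}\chi_i\chi_j\langle\psi_i\psi_j\rangle-\Big\langle\sum_i\chi_i\gamma_i\Big\rangle^2\ge\sum_{i\ne j}\chi_i\chi_j\langle\gamma_i(\psi_j-\gamma_j)\rangle-\sum_i\chi_i^2\langle\gamma_i^2\rangle .$$

Given all neurons other than $j$, the variance of $n_j$ is $v_j\gamma_j'$. Switching $n_j$ from $0$ to $1$ changes $\gamma_i$ by $W_{ij}\gamma_i'+O(W_{ij}^2)$, with $\gamma_i'$ evaluated at either value. Therefore

$$\langle\gamma_i(\psi_j-\gamma_j)\rangle=W_{ij}\langle\gamma_i'\gamma_j'\rangle+O(W_{ij}^2).$$

Since $\gamma_i'=1+O([y_i])$ and $\|W\|\le B$,

$$\partial_t^2G_t\ge\chi^{\rm T}W\chi-|W\chi|^2-C\|W\|_F^2-C\langle|[y]|^2\rangle .$$

Averaging and using eq. (14) proves the second inequality.

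### 3. Proof of Lemma 3

Now $\eta$ is given by eq. (15), $\epsilon=1/\ln\alpha$, and $D=D(t,s)$. Call a number *negligible* if it is $o(1)(A+D)$. Call a random vector negligible if its mean squared norm is.

Put $a=W_0(n-f)$ and $b=W_0\big(\frac{n+p}2-f\big)$. As $b_i$ does not depend on $n_i$, eq. (11) gives

$$\partial_sF=\tfrac12\mathbb E(n-f)^{\rm T}W_0(n-f)=\tfrac12\mathbb E(p-f)^{\rm T}W_0(p-f)+\mathbb E\sum_ib_iv_i\gamma(y_i,p_i). \tag{C3}$$

Because $W$ has zero diagonal, $|\Lambda_{ii}|\le\eta$. Hence

$$\sum_i\Lambda_{ii}^2\le\eta\sqrt d\,\|W\|_F=o(1)\|W\|_F^2 .$$

By eq. (C1), the vector $y-z-sa$ is negligible.

Round $W_0$ at precision $\delta$ to a symmetric matrix $V$ with zero diagonal. Then $\|V\|\le3\eta$, and $\Theta'=(\Theta,\eta,V)$ has $I(x;\Theta')\lesssim N\ln\alpha/\alpha$.

Let $\omega_i=(x_i,n_i)$. Let $\nu$ be the law of a uniform position together with a Bernoulli variable of mean $p_t$ at that position. Denote by $K$ the relative entropy of $\omega$, conditional on $(\Theta',\tilde w)$, with respect to $\nu^{\otimes N}$.

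Conditional on $\Theta'$ alone, the mean relative entropy is at most $I(x;\Theta')+CD$, by convexity and eq. (A2). For each value of $\Theta'$, further conditioning on $\tilde w$ adds on average at most the conditional entropy of $\tilde w$. Use eq. (C2) with $\theta=1$, and eq. (A1) with $M=\eta O^{\rm T}$. This gives

$$\mathbb E\,\eta^2K\lesssim\alpha^{-1/4}\Big(\frac{N\ln\alpha}\alpha+D\Big)+\mathbb E(\eta^2d)\ln\ln\alpha ,$$

which is negligible by eq. (15).

Apply the coupling of appendix A 4 conditionally on $(\Theta',\tilde w)$. The primed variables then have law $\nu^{\otimes N}$ and are independent of $(V,z)$. Define $a'$ and $b'$ like $a$ and $b$, using $V$ and the primed variables.

Equations (A4) and (A5), averaged with Hölder's inequality, show that the following vectors are negligible:

$$a-a',\qquad b-b',\qquad (b_i'1_{\omega_i\ne\omega_i'})_i,\qquad (a_i'b_i')_i .$$

The vectors $a'$, $b'$, $[y]$ and $[z]$ have mean squared norm $O(A+D)$. By the Cauchy–Schwarz inequality, each of the following steps therefore changes the last term of eq. (C3) by a negligible amount:

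1. Replace $b$ by $b'$.
2. Replace $y$ by $z+sa'$.
3. Replace $x_i$ by $x_i'$ in $v_i$ and $p_i$, writing $v_i'$ and $p_i'$ for the new values.
4. Expand in $a'$ using eq. (12).

What remains is

$$\mathbb E\sum_ib_i'v_i'\big(\gamma(z_i,p_i')+sa_i'\big).$$

Given $(V,z)$, the variables $a_i'$ and $b_i'$ are centered and independent of $\omega_i'$. The term containing $\gamma$ thus vanishes. Moreover,

$$\mathbb Ev_i'=f(1-f)-q_t,\qquad \mathbb E(a_i'b_i'|V)=\tfrac12\big(f(1-f)+q_t\big)|V_i|^2 .$$

Since $\mathbb E\|V\|_F^2=\mathbb E\|W_0\|_F^2+o(A)$, eq. (C3) equals $\partial_s\Psi$ up to a negligible error.

## Appendix D: Couplings of unbounded strength

To prove Theorem 2, we show that all networks can be rounded to a list of $e^{O(N^2\ln N)}$ energy functions.

Let $\mathcal P\subset[0,1]^{N'}$, with $N'=N(N+1)/2$, be the convex hull of the points $(n_in_j)_{i\le j}$. It has full dimension. For each nonempty proper face $\mathcal F$, fix a facet containing it and an affine function $\varphi_{\mathcal F}\ge0$ on $\mathcal P$ that vanishes exactly on this facet. Writing $\varphi_{\mathcal F}$ as a determinant, we may take its values at the vertices to be integers no larger than $(N'+1)!$.

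The energy $E=\max H-H$ is affine and nonnegative on $\mathcal P$, and its zero set is a face $\mathcal F_1$. Unless $E=0$, subtract the largest multiple of $\varphi_{\mathcal F_1}$ that preserves nonnegativity. The zero set strictly grows. Repeating gives

$$E=\sum_ja_j\varphi_{\mathcal F_j},\qquad a_j\ge0,$$

for an increasing chain of at most $N'$ faces.

To count the chains, triangulate $\mathcal P$ using its vertices. Each full-dimensional simplex has volume at least $1/N'!$, so there are at most $N'!$ of them. The triangulation restricts to every face. Each maximal chain of faces of $\mathcal P$ is therefore determined, through affine hulls, by a maximal chain of faces of some simplex. In all, there are at most $2^{N'}N'!\,(N'+1)!$ chains.

Round the coefficients as follows. Replace $a_j<1/(N'+2)!$ by $0$, replace $a_j>N^2$ by $N^2$, and round the others down to integer powers of $1+N^{-2}$. Each coefficient then has polynomially many possible values, so the rounded energies $\tilde E$ form a list of the required size.

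We have $\tilde E\le E$. By integrality, a configuration with $\tilde E<N^2$ receives no contribution from a clipped coefficient, and hence has $E\le\tilde E+2$. The remaining configurations contribute at most $e^{-N^2}$ to the sum in eq. (10), taken with $H=-\tilde E$. A configuration with $E=0$ contributes at least $e^{-CN}$. Rounding therefore changes $G_t-G_0$ by $O(1)$.

For every $H$, in the notation of appendix C 2,

$$\partial_t^2G_t=\operatorname{Var}\Big(\sum_i\chi_i\psi_i\Big)-\sum_i\chi_i^2\langle\psi_i^2\rangle\ge-CN .$$

Apply the first part of Lemma 1 conditionally on $\tilde E$, and use eq. (A3). For any measurable choice of network and $0<t\le t_0$,

$$N\mathbb E\Delta\le\frac{\mathbb E(G_t-G_0)}t+CtN\lesssim\frac{N\ln N/\alpha+1}{t}+tN .$$

Take $t=\sqrt{\ln N/\alpha}$. If this exceeds $t_0$, the claim already follows from the boundedness of $\Delta$.

Finally, conditioning on $\sum_in_i=fN$ is the limit of adding $-\gamma_0(\sum_in_i-fN)^2$ to $H$ as $\gamma_0\to\infty$. Each such term is pairwise, so the same bound holds in the limit.
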